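\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Figaro}{\textsc{FiGaRo}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\trdeg}{trdeg}
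\DeclareMathOperator{\df}{def}
\DeclareMathOperator*{\avg}{avg}

\title{Prescribing the Triangular Factor of a Database Join}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks which matrices can be the upper-triangular factor $\mat R$ in the QR decomposition of an acyclic join, and how many key values the database needs in order to produce them. If an edge of the join tree carries $k$ key values, then the block of $\mat R^\T\mat R$ that crosses this edge has rank at most $k$. We determine how far this necessary condition is from being sufficient.

Let $\tau$ be any join tree with $r\ge3$ relations and let $k\ge2$. To realize every $\mat R$ whose crossing blocks have rank at most $k$, it is necessary and sufficient to have $\Theta(k\,\chi(\tau))$ key values per edge, where $\chi(\tau)$ is the edge-ranking number of $\tau$. This is $\Theta(k\log r)$ for paths and $\Theta(kr)$ for stars. The upper bound is an explicit and exact construction. The lower bound is unconditional and uses generic, ill-conditioned matrices. It also holds if $\mat R$ is only to be matched up to a fixed factor. For $k=1$, two key values suffice on paths, while stars still need $\Theta(r)$.
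\end{abstract}

\section{Introduction}

The \Figaro{} algorithm of Olteanu, Vortmeier and \v{Z}ivanovi\'c~\cite{figaro} takes a database and a join tree and returns the upper-triangular factor $\mat R$ of the join matrix. To measure its accuracy, its authors also go in the opposite direction. They choose a triangular matrix and build two relations whose Cartesian product has this matrix as the leading block of its factor~\cite[App.~A]{figaro}. The other blocks are not under their control.

This raises an inverse problem. \emph{Which matrices $\mat R$ are, in their entirety, the factor of a join with a given join tree and few key values?} Some bound on the keys is needed, since a one-to-one join with one key value per row of $\mat R$ realizes any $\mat R$. The question is what a join with few key values leaves behind once the orthogonal factor has been discarded.

One trace is easy to find. An edge of the join tree separates the data columns into two sets. Call the rank of the corresponding off-diagonal block of $\mat R^\T\mat R$ the \emph{cut rank} of the edge. It is at most the number of key values on that edge. Small cut ranks also describe the covariance matrices of linear state-space models with small states. One might therefore expect that cut ranks $k$ can always be realized with a number of key values that depends only on $k$.

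This is false, and the missing factor is a classical parameter of the tree. The \emph{edge-ranking number} $\chi(\tau)$ is the least number of rounds needed to delete all edges of $\tau$, if each round deletes at most one edge from each connected component~\cite{iyer}. Let $D(\tau,k)$ be the least $D$ such that every $\mat R$ with cut ranks at most $k$ is the factor of a database on $\tau$ with at most $D$ key values per edge.

\begin{theorem}\label{thm:main}
For every join tree $\tau$ with at least three relations and every $k\ge2$,
\[
\frac{k\,\chi(\tau)}{63}\;\le\;D(\tau,k)\;\le\;(k+1)\,\chi(\tau)+1 .
\]
\end{theorem}

Four properties complement this statement.
\begin{enumerate}
\item The upper bound is constructive and holds for all $k\ge1$ (Sec.~\ref{sec:upper}). It supplies test databases for any join tree with all of $\mat R$ as ground truth. It is also a converse to \Figaro: every matrix with small cut ranks is an orthogonal transformation of a join matrix with few key values, after padding with zero rows.
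\item The lower bound survives approximation. For each fixed $C\ge1$, it holds with the same constant for join matrices $\mat A$ that only satisfy $C^{-1}\|\mat R\mat x\|\le\|\mat A\mat x\|\le C\|\mat R\mat x\|$ for all $\mat x$. The hard matrix depends on $C$. It has generic entries and a condition number that we do not bound (Secs.~\ref{sec:hard} and~\ref{sec:count}).
\item For paths and stars, we also obtain the worst-case size of the smallest database. For $k\ge2$ and $\Theta(kr)$ data columns, it is $\Theta(kr\log r)$ tuples on a path with $r=2^h+1$ relations and $\Theta(kr^2)$ tuples on a star (Corollary~\ref{cor:size}).
\item The condition $k\ge2$ cannot be dropped. Cut rank one needs only two key values on a path of any length. On a star, it already needs $\Theta(r)$ (Sec.~\ref{sec:one}).
\end{enumerate}

We know of no earlier bounds for this problem beyond the rank bound, the one-to-one join, and the partial construction in~\cite{figaro}. Sec.~\ref{sec:related} discusses neighbouring problems and the origin of the tools we use.

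\subsection{A Path of Three Relations}\label{sec:example}

Take the join tree $S_1-S_2-S_3$ with one data column per relation, and the target
\[
\mat R^\T\mat R=\begin{bmatrix}2&1&1\\1&3&2\\1&2&3\end{bmatrix}
=\begin{bmatrix}1\\1\\1\end{bmatrix}\begin{bmatrix}1&1&1\end{bmatrix}
+\begin{bmatrix}0\\1\\1\end{bmatrix}\begin{bmatrix}0&1&1\end{bmatrix}+\mat I .
\]
Each rank-one term lives on a connected part of the tree. We give it two private key values on the edges inside that part, and a shared key value $\bot$ on the edges that leave it. In the following relations, each line stands for two tuples, one per sign.
\[
\begin{array}{cc}X_{12}&Y_1\\\hline a^\pm&\pm1/\sqrt2\\ \bot&\pm1/\sqrt{12}\\ {}&{}\end{array}
\qquad
\begin{array}{ccc}X_{12}&X_{23}&Y_2\\\hline a^\pm&a^\pm&\pm1/\sqrt2\\ \bot&b^\pm&\pm1/2\\ \bot&\bot&\pm1/\sqrt8\end{array}
\qquad
\begin{array}{cc}X_{23}&Y_3\\\hline a^\pm&\pm1/\sqrt2\\ b^\pm&\pm1/2\\ \bot&\pm1/\sqrt8\end{array}
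\]
The join has $14$ rows. Products between different terms cancel because of the signs. Each value is divided by the square root of the number of join rows that use its term, so the Gram matrix of the join is the target.

The number of key values on an edge is thus governed by the number of terms that cross it. Cutting the tree recursively keeps this number below $k\,\chi(\tau)$. The harder part is to show that no other database does better. A database can use one key value for many purposes, and it can create correlations from very rare tuples with very large values. The construction in Sec.~\ref{sec:one} shows that such reuse can remove the factor $\chi(\tau)$ altogether when $k=1$.

\section{Setup}\label{sec:setup}

\textbf{Relations and Joins.} Let $\tau$ be a tree with vertices $1,\dots,r$. A \emph{database on $\tau$} has a relation $S_i$ for each vertex $i$. This relation has one key attribute for each edge at $i$ and $n_i$ real data attributes. Duplicate tuples are allowed. A \emph{join tuple} picks one tuple per relation such that the keys agree on every edge. Every acyclic natural join has this form, where the key of an edge is the tuple of attributes shared by its endpoints. We write $D_e$ for the number of key values that occur on edge $e$ in join tuples.

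\textbf{From Joins to Factors.} The \emph{join matrix} $\mat A$ has one row per join tuple and the $N=\sum_in_i$ data columns. Throughout, $\mat R\in\R^{N\times N}$ is upper-triangular with positive diagonal and $\mat G=\mat R^\T\mat R$. Then $\mat R$ is the \emph{factor} of the database if and only if $\mat A^\T\mat A=\mat G$. Every positive definite $\mat G$ arises from exactly one $\mat R$. The database \emph{$C$-approximates} $\mat R$ if $C^{-1}\|\mat R\mat x\|\le\|\mat A\mat x\|\le C\|\mat R\mat x\|$ for all $\mat x$. In the definition of $D(\tau,k)$, the numbers $n_i$ are arbitrary.

\textbf{Cut Ranks.} Deleting an edge $e$ leaves two \emph{sides} $P$ and $P'$, which we identify with their sets of columns. The cut rank of $e$ is the rank of the block $\mat G[P:P']$. The join tuples with a fixed key value on $e$ form the Cartesian product of a part over $P$ and a part over $P'$. They contribute a matrix of rank at most one to this block. Hence the cut rank is at most $D_e$.

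\textbf{Edge Ranking.} We use the recursive form of the definition. A single vertex has $\chi=0$. Otherwise $\chi(\tau)=1+\min_e\max(\chi(P),\chi(P'))$, where $P,P'$ are the sides of $e$. A path with $r$ vertices has $\chi=\lceil\log_2r\rceil$ and a star has $\chi=r-1$. An optimal order of deletions can be found in linear time~\cite{lamyue}.

\section{From Factors to Databases}\label{sec:upper}

We first show that an edge can be removed at the price of its cut rank, without increasing the other cut ranks.

\begin{lemma}\label{lem:cut}
Let $\mat G$ be positive semidefinite and let $e$ be an edge with sides $P,P'$ and cut rank $k_e$. Then $\mat G=\mat V^\T\mat V+(\mat G_P\oplus\mat G_{P'})$, where $\mat V$ has $k_e$ rows and $\mat G_P,\mat G_{P'}$ are positive semidefinite. The cut rank of any other edge in $\mat G_P$ or $\mat G_{P'}$ is at most its cut rank in $\mat G$.
\end{lemma}

\begin{proof}
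Write $\mat G=\mat X^\T\mat X$, and let $\mat X_F$ consist of the columns in a set $F$. Let $Z$ be the orthogonal projection of $\col\mat X_{P'}$ onto $\col\mat X_P$. It has dimension $k_e$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $Z$, and choose $\mat V$ with $k_e$ rows such that $\mat V^\T\mat V=\mat X^\T\boldsymbol\Pi\mat X$. The remainder $\mat X^\T(\mat I-\boldsymbol\Pi)\mat X$ is positive semidefinite. It is block-diagonal, since $\boldsymbol\Pi\mat X_{P'}$ equals the projection of $\mat X_{P'}$ onto $\col\mat X_P$.

Take another edge, let $F$ be its side that does not contain $e$, and let $F^c$ be its other side. We claim that $\mat X_F^\T\mat z\in\col(\mat X_F^\T\mat X_{F^c})$ for all $\mat z\in Z$. If $F\subseteq P'$, this follows from $Z\subseteq\col\mat X_P\subseteq\col\mat X_{F^c}$. If $F\subseteq P$, then $\mat z$ is the projection onto $\col\mat X_P$ of some $\mat y\in\col\mat X_{P'}\subseteq\col\mat X_{F^c}$, and $\mat X_F^\T\mat z=\mat X_F^\T\mat y$. So the columns of $\mat X_F^\T(\mat I-\boldsymbol\Pi)\mat X_{F^c}$ lie in the column space of $\mat G[F:F^c]$.
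\end{proof}

\begin{theorem}\label{thm:upper}
Let $\mat G$ be positive semidefinite with cut ranks at most $k$ on $\tau$. There is a database on $\tau$ with $\mat A^\T\mat A=\mat G$ that has at most $(k+1)\chi(\tau)+1$ key values per edge and at most $N+r+(k+1)\,r\,\chi(\tau)$ tuples. It can be computed with polynomially many arithmetic operations and square roots.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cut} recursively, following an optimal order of deletions. Call the subtrees that occur in the recursion \emph{pieces}, including $\tau$ and the single vertices. We obtain
\[
\mat G=\sum_{\text{pieces }\sigma}\mat V_\sigma^\T\mat V_\sigma ,
\]
where $\mat V_\sigma$ is zero outside the columns of $\sigma$. It has $b_\sigma\le k$ rows if $\sigma$ has an edge, and $b_\sigma\le n_i$ rows if $\sigma=\{i\}$. Every vertex and every edge lies in at most $\chi(\tau)$ pieces that have an edge.

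Let $\mat H_b\in\R^{b\times(b+1)}$ have orthonormal rows that are orthogonal to the vector of ones. An example is the tail of the identity matrix, in the terminology of~\cite{figaro}. The rows $\mat t_{\sigma,0},\dots,\mat t_{\sigma,b_\sigma}$ of $\mat H_{b_\sigma}^\T\mat V_\sigma$ sum to zero, and $\sum_a\mat t_{\sigma,a}^\T\mat t_{\sigma,a}=\mat V_\sigma^\T\mat V_\sigma$.

For each piece $\sigma$, index $a\in\{0,\dots,b_\sigma\}$ and vertex $i\in\sigma$, put one tuple into $S_i$. Its key is $(\sigma,a)$ on the edges of $\sigma$ and $\bot$ on the edges that leave $\sigma$. Its data are the entries of $\gamma_\sigma\mat t_{\sigma,a}$ in the columns of $S_i$, for a scalar $\gamma_\sigma$ chosen below. This gives the stated numbers of key values and tuples.

Pieces are connected. So a join tuple is the same as a partition of the vertices into pieces, together with one index per piece of the partition. The number $m_\sigma$ of join tuples that use $(\sigma,a)$ does not depend on $a$. It is positive, since the other vertices can be taken as singletons. For a fixed partition the indices vary independently, so the products between different pieces sum to zero. Hence
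\[
\mat A^\T\mat A=\sum_\sigma m_\sigma\gamma_\sigma^2\,\mat V_\sigma^\T\mat V_\sigma ,
\]
and we set $\gamma_\sigma=m_\sigma^{-1/2}$. The numbers $m_\sigma$ depend only on the keys and are given by group-by count queries over an acyclic join~\cite[Sec.~5]{figaro}.
\end{proof}

Theorem~\ref{thm:upper} gives the upper bound in Theorem~\ref{thm:main}. Two matrices with the same Gram matrix differ by an orthogonal transformation once they are padded to the same number of rows. This gives the converse to \Figaro{} stated in the introduction.

\section{Split Trees}\label{sec:split}

For the lower bound we need a witness for a large edge-ranking number.

\begin{definition}[Split tree]
A \emph{split} of a tree at a vertex $w$ is a partition of its edges into $d\ge2$ subtrees that all contain $w$. A \emph{split tree} $\calS$ of $\tau$ is a rooted tree whose nodes $v$ are labelled by subtrees $\tau_v$ of $\tau$. The root is labelled by $\tau$ and the leaves by single edges. The labels of the $d_v$ children of an inner node $v$ form a split of $\tau_v$ at a vertex $w_v$.

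The \emph{value} $\val(\calS)$ is the minimum, over the root-to-leaf paths, of the sum of $d_v-1$ over the inner nodes of the path. We write $\spl(\tau)$ for the largest value of a split tree of $\tau$.
\end{definition}

We speak of \emph{vertices} of $\tau$ and of \emph{nodes} of $\calS$. A \emph{branch} at a vertex $w$ consists of one edge at $w$ and everything behind it.

\begin{lemma}\label{lem:split}
Every tree $\tau$ with at least one edge satisfies $\chi(\tau)\le2\spl(\tau)+1$.
\end{lemma}

\begin{proof}
A split of a subtree extends to a split of the whole tree whose parts contain the old parts: assign each branch to the part that contains its first edge, or to the first part if there is none. By induction, $\spl$ does not decrease when we pass from a subtree to the whole tree.

We prove the lemma by induction on $\tau$. Let $f=\spl(\tau)$. Call a side of an edge \emph{large} if it has an edge and $\spl\ge f$. No edge has two large sides, since a split at one of its endpoints would then give $\spl(\tau)\ge f+1$. Direct each edge towards its large side, if it has one. Some vertex $w$ has no outgoing edge.

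Let $\sigma_1,\dots,\sigma_d$ be the components of $\tau-w$. List those with an edge first, in decreasing order of $\spl$. None of them is large. For $2\le i\le d$, split $\tau$ at $w$ into the first $i-1$ branches and the rest. This shows that $d\le f+1$ and that
\[
\spl(\sigma_i)\le f-\max(1,i-1)\qquad\text{for every $\sigma_i$ with an edge.}
\]
Delete the edges at $w$ in this order. Then $\chi(\tau)\le\max_i\,(i+\chi(\sigma_i))$. If $\sigma_i$ is a single vertex, its term is at most $d\le f+1$. Otherwise it is at most $i+2(f-\max(1,i-1))+1\le2f+1$.
\end{proof}

The leaves of $\calS$ are the edges of $\tau$. Let $\lambda_e$ be the product of $1/d_v$ over the proper ancestors $v$ of the leaf $e$, so that $\sum_e\lambda_e=1$. The next two sections prove the following statement.

\begin{theorem}\label{thm:lower}
Let $\calS$ be a split tree of a join tree $\tau$ with $r\ge3$ relations. Let $k\ge1$ satisfy $k(d_v-1)\ge2$ for all inner nodes $v$. For every $C\ge1$ there is a matrix $\mat R$ with $2k(r-1)$ columns and cut ranks at most $k$ such that every database on $\tau$ that $C$-approximates $\mat R$ satisfies
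\[
\sum_e\lambda_eD_e\;\ge\;\frac{k\cdot\val(\calS)}{21}.
\]
\end{theorem}

For $k\ge2$ the condition holds for every split tree. Since $r\ge3$ implies $\spl(\tau)\ge1$, Lemma~\ref{lem:split} gives $\chi(\tau)\le3\spl(\tau)$. So Theorem~\ref{thm:lower} implies the lower bound in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:size}
Consider the matrices $\mat R$ with $2k(r-1)$ columns and cut ranks at most $k$. The worst-case number of tuples in a smallest database with factor $\mat R$ is
\begin{enumerate}[(1)]
\item $\Theta(kr\log r)$ if $\tau$ is a path with $r=2^h+1\ge3$ relations and $k\ge2$;
\item $\Theta(kr^2)$ if $\tau$ is a star with $r\ge4$ relations and $k\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from Theorem~\ref{thm:upper}. For the path, halve recursively, which has value $h$. For the star, split into single edges at once, which has value $r-2$. In both cases all $\lambda_e$ are equal. Root $\tau$ and charge each edge to its lower endpoint, whose relation has at least $D_e$ tuples. Then apply Theorem~\ref{thm:lower}.
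\end{proof}

\section{The Hard Matrices}\label{sec:hard}

Fix $\calS$, $k$ and $C$ as in Theorem~\ref{thm:lower}. We define $\mat G$ as the covariance matrix of a model in which each edge carries a state in $\R^k$. Each split perturbs the states within a generic subspace, and deeper splits act at smaller scales. The scales are the powers of a small $\eps>0$. Constants in $O(\cdot)$ may depend on everything except $\eps$ and the database.

\textbf{The subspaces.} Let $j_v$ be the depth of a node $v$, with $j_v=0$ at the root, and let $H$ be the largest depth of a leaf. For an inner node $v$, set
\[
s_v=k(d_v-1)\ge2,\qquad b_v=\lfloor s_v/2\rfloor,\qquad
\boldsymbol\Theta_v=\begin{bmatrix}\mat I_{b_v}\\ \boldsymbol\Gamma_v\end{bmatrix}\in\R^{s_v\times b_v}.
\]
The entries of all the matrices $\boldsymbol\Gamma_v$ together are chosen algebraically independent over $\Q$.

Root $\tau$ at any vertex. Order the children $c_1,\dots,c_{d_v}$ of $v$ such that the edge from $w_v$ towards the root lies in $\tau_{c_1}$ whenever it lies in $\tau_v$. Cut $\boldsymbol\Theta_v$ into $d_v-1$ blocks of $k$ rows, called $\boldsymbol\Theta_{v,c_2},\boldsymbol\Theta_{v,c_3},\dots$, and set $\boldsymbol\Theta_{v,c_1}=\mat 0$.

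For any edge $e$ of $\tau$, consider the first edge of the branch at $w_v$ that contains $e$. If it lies in $\tau_c$ for a child $c$ of $v$, set $\boldsymbol\Theta_v^e=\boldsymbol\Theta_{v,c}$. Otherwise set $\boldsymbol\Theta_v^e=\mat 0$. Thus $\boldsymbol\Theta_v^e$ is constant on each branch at $w_v$, is zero on the branch towards the root, and equals $\boldsymbol\Theta_{v,c}$ for $e\in\tau_c$.

\textbf{The model.} Take random vectors $\boldsymbol\xi_v\in\R^{b_v}$ for the inner nodes, and $\boldsymbol\nu_{w,e}\in\R^k$ for each vertex $w$ and edge $e$ at $w$. All their coordinates are independent standard Gaussians. Define
\[
\mat z_e=\sum_{v\text{ inner}}\eps^{j_v}\,\boldsymbol\Theta_v^e\,\boldsymbol\xi_v,
\qquad
\mat y_{w,e}=\mat z_e+\eps^H\boldsymbol\nu_{w,e}.
\]
The relation $S_w$ gets $k$ columns for each edge $e$ at $w$, which correspond to $\mat y_{w,e}$. Let $\mat G(\eps)$ be the covariance matrix of all the $\mat y_{w,e}$. It is positive definite, and we let $\mat R(\eps)$ be its triangular factor. Norms of random vectors are $L^2$ norms.

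\begin{lemma}\label{lem:model}
The cut ranks of $\mat G(\eps)$ are at most $k$. If $c,c'$ are children of $v$, $e\in\tau_c$ and $e'\in\tau_{c'}$, then
\[
\mat z_e-\mat z_{e'}=\eps^{j_v}(\boldsymbol\Theta_{v,c}-\boldsymbol\Theta_{v,c'})\,\boldsymbol\xi_v+O(\eps^{j_v+1}).
\]
\end{lemma}

\begin{proof}
Let $f$ be an edge with upper side $P$ and lower side $P'$. The columns of $P$ involve no $\boldsymbol\xi_u$ with $w_u\in P'$, since their edges lie in the branch at $w_u$ towards the root. For a column $\mat y_{w,e}$ of $P'$, the difference $\mat z_e-\mat z_f$ involves no $\boldsymbol\xi_u$ with $w_u\in P$, since $e$ and $f$ lie in the same branch at $w_u$. So $\mat y_{w,e}-\mat z_f$ is independent of the columns of $P$. The crossing block therefore factors through $\mat z_f\in\R^k$.

For the second claim, let $u$ be an inner node that is neither $v$ nor a descendant of $v$. It suffices to show that $\boldsymbol\Theta_u^e=\boldsymbol\Theta_u^{e'}$. If $u$ is an ancestor of $v$, then $e$ and $e'$ lie in the same child of $u$. Otherwise $\tau_u$ and $\tau_v$ share no edge. If $w_u\notin\tau_v$, then $e$ and $e'$ lie in the same branch at $w_u$. If $w_u\in\tau_v$, then their branches start with edges of $\tau_v$, and both matrices are zero.
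\end{proof}

We next turn a database into a family of functions with few values. Let $\Omega=\prod_e[D_e]$ be the set of combinations of key values. We call its elements \emph{outcomes}. Let $p(\omega)\ge0$ be the number of join tuples with outcome $\omega$. For a function $\mat f$ on $\Omega$, write $\|\mat f\|^2=\sum_\omega p(\omega)|\mat f(\omega)|^2$. For each node $v$, fix an edge $e(v)\in\tau_v$.

Given functions $\hat{\mat z}_e\colon\Omega\to\R^k$ and an inner node $v$, we use two abbreviations. The function $\boldsymbol\Delta_v\colon\Omega\to\R^{s_v}$ stacks the differences $\hat{\mat z}_{e(c)}-\hat{\mat z}_{e(c_1)}$ for $c=c_2,\dots,c_{d_v}$. The function $\hat{\boldsymbol\xi}_v$ consists of the first $b_v$ coordinates of $\eps^{-j_v}\boldsymbol\Delta_v$.

\begin{lemma}\label{lem:functions}
There is a constant $C_1$ such that the following holds for all small $\eps$. If a database $C$-approximates $\mat R(\eps)$, then there are functions $\hat{\mat z}_e$, each depending only on the $e$-th coordinate of $\omega$, such that:
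\begin{enumerate}[(a)]
\item $\|\hat{\mat z}_e-\hat{\mat z}_{e'}\|\le C_1\eps^{j_v}$ for all nodes $v$ and all $e,e'\in\tau_v$;
\item $\|\boldsymbol\Delta_v-\eps^{j_v}\boldsymbol\Theta_v\hat{\boldsymbol\xi}_v\|\le C_1\eps^{j_v+1}$ for all inner nodes $v$;
\item the Gram matrix of all coordinates of all $\hat{\boldsymbol\xi}_v$ lies between $C_1^{-1}\mat I$ and $C_1\mat I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=\{w,w'\}$, and let $\mat a,\mat a'$ be the blocks of columns of $\mat A$ for $\mat y_{w,e}$ and $\mat y_{w',e}$. Define $\hat{\mat z}_e$ as the average of $\mat a$ over the join tuples with a given key value on $e$. These tuples form a Cartesian product, and $\mat a$ and $\mat a'$ depend on different factors of it. So $\mat a-\hat{\mat z}_e$ is orthogonal to $\hat{\mat z}_e-\mat a'$, and
\[
\|\mat a-\hat{\mat z}_e\|\le\|\mat a-\mat a'\|\le C\,\|\mat y_{w,e}-\mat y_{w',e}\|=O(\eps^H).
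\]
Take any linear combination of the coordinates of the $\hat{\mat z}_e$, with coefficient vector $\mat x$. Up to an additive error $O(\eps^H|\mat x|)$, its norm is within a factor $C$ of the norm of the same combination of the $\mat z_e$.

By Lemma~\ref{lem:model}, the combinations of the $\mat z_e$ that correspond to $\boldsymbol\Delta_v$ and $\hat{\boldsymbol\xi}_v$ are $\eps^{j_v}\boldsymbol\Theta_v\boldsymbol\xi_v+O(\eps^{j_v+1})$ and $\boldsymbol\xi_v+O(\eps)$. Inner nodes have $j_v\le H-1$, so all three claims follow.
\end{proof}

\section{Counting the Key Values}\label{sec:count}

Suppose that Theorem~\ref{thm:lower} fails for $\mat R(\eps)$ for arbitrarily small $\eps$. Only finitely many vectors $(D_e)$ violate its bound, so one of them occurs for arbitrarily small $\eps$. Fix this vector. We derive a contradiction by following the states down the split tree and counting how many of their values can be told apart at each scale.

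\subsection{Orders of Magnitude}

Let $\F$ be the field of real algebraic Puiseux series in $\eps$, ordered so that $\eps$ is positive and infinitesimal. We use two standard facts~\cite[Chs.~2 and~3]{bpr}. A first-order formula over the ordered field $\R$, with real parameters and one free variable $\eps$, is either true for all small $\eps>0$ or false for all small $\eps>0$. In the first case it also holds in $\F$.

The existence of weights $p\ge0$ and functions $\hat{\mat z}_e$ as in Lemma~\ref{lem:functions} is such a formula. From now on, $p$ and the $\hat{\mat z}_e$ therefore take values in $\F$ and satisfy (a)--(c). We discard the outcomes with $p(\omega)=0$.

For a nonzero vector $\mat x$ over $\F$, let $\ord\mat x\in\Q$ be the least exponent of $\eps$ that occurs in it, and let $\ord\mat 0=\infty$. We write $[\eps^t]\mat x$ for the real vector of coefficients at exponent $t$, and $\lc\mat x=[\eps^{\ord\mat x}]\mat x$. Put $\pi(\omega)=\frac12\ord p(\omega)$. A bound $\|\mat f\|\le C_1\eps^j$ implies
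\begin{equation}\label{eq:order}
\ord\mat f(\omega)\ge j-\pi(\omega)\qquad\text{for all }\omega .
\end{equation}

By (c) and~\eqref{eq:order}, $\ord\hat{\boldsymbol\xi}_v(\omega)\ge-\pi(\omega)$. Define the real-valued functions
\[
\bar{\boldsymbol\xi}_v(\omega)=[\eps^{-\pi(\omega)}]\,\hat{\boldsymbol\xi}_v(\omega).
\]
Their Gram matrix for the weights $\lc p(\omega)$ is the constant term of the Gram matrix in (c). So all coordinates of all $\bar{\boldsymbol\xi}_v$ are \emph{linearly independent} elements of $\R^\Omega$.

\subsection{Balls and Classes}

\begin{definition}[Ball, heavy outcome, class]
For a node $v$ and an outcome $\omega$, let
\[
B_v(\omega)=\{\mat x\in\F^k:\ \ord(\mat x-\hat{\mat z}_e(\omega))\ge j_v-\pi(\omega)\},\qquad\text{for any }e\in\tau_v .
\]
By (a) and~\eqref{eq:order}, the choice of $e$ does not matter. The outcome $\omega$ is \emph{heavy} at $v$ if $B_v(\omega)$ is inclusion-minimal among the balls of $v$, and \emph{light} otherwise. A \emph{class} of $v$ is the set of all outcomes that share a minimal ball. The number of classes is $q_v$.
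\end{definition}

Any two balls are nested or disjoint. Hence distinct minimal balls are disjoint. If $B_v(\omega')\subseteq B_v(\omega)$, then $\pi(\omega')\le\pi(\omega)$, with equality if and only if the balls are equal. For a child $c$ of $v$ we have $B_c(\omega)\subseteq B_v(\omega)$. At a leaf $e$, every ball contains one of the at most $D_e$ values of $\hat{\mat z}_e$, so
\begin{equation}\label{eq:leaf}
q_e\le D_e .
\end{equation}

Two objects record what the classes of $v$ can contribute to later splits. The space $\calL_v\subseteq\R^\Omega$ is spanned by the indicator functions of the classes. The field $K_v\subseteq\R$ is generated over $\Q$ by the coordinates of the vectors $\lc(\mat x-\mat x')$, where $\mat x,\mat x'$ lie in distinct minimal balls of $v$. Such a vector depends only on the two balls, since they are disjoint.

\begin{lemma}\label{lem:inherit}
We have $\trdeg_\Q K_v\le kq_v$. Moreover, let $c$ be a child of $v$ and let $\delta_c=q_c-q_v$. Then:
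\begin{enumerate}[(1)]
\item every outcome that is heavy at $v$ is heavy at $c$, and $\delta_c\ge0$;
\item $\calL_c$ is contained in the sum of $\calL_v$ and a space of dimension $\delta_c$;
\item $K_v\subseteq K_c$ and $\trdeg_{K_v}K_c\le k\delta_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be heavy at $v$ and suppose that $B_c(\omega')\subsetneq B_c(\omega)$. Then $\pi(\omega')<\pi(\omega)$ and $B_v(\omega')$ meets $B_v(\omega)$. So $B_v(\omega')\subsetneq B_v(\omega)$, which is impossible. In the same way, $B_c(\omega')=B_c(\omega)$ implies $B_v(\omega')=B_v(\omega)$. Each class of $v$ is thus a disjoint union of classes of $c$. This proves (1).

Within each class of $v$, call one class of $c$ \emph{inherited}. Call the other $\delta_c$ classes of $c$ \emph{new}. The indicator of an inherited class is the indicator of a class of $v$ minus indicators of new classes. This proves (2).

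For the fields, consider a nonempty finite set of points of $\F^k$ and the field generated by the leading coefficients of their differences. We claim that one more point $\mat x$ requires at most $k$ more generators. Let $\mat y$ be an old point that maximizes $\ord(\mat x-\mat y)$. For any other old point $\mat y'$, both $\mat x-\mat y$ and $\mat y-\mat y'$ have order at least $\ord(\mat x-\mat y')$. So $\lc(\mat x-\mat y')$ is one of $\lc(\mat x-\mat y)$ and $\lc(\mat y-\mat y')$, or their sum. It suffices to adjoin the coordinates of $\lc(\mat x-\mat y)$.

This gives the bound on $\trdeg_\Q K_v$. For (3), pick one point in each minimal ball of $c$. The points of the inherited classes lie one in each minimal ball of $v$, so they generate $K_v$. Then add the other $\delta_c$ points one by one.
\end{proof}

\subsection{The Cost of One Split}

Let $X$ be a set of entries of the matrices $\boldsymbol\Gamma_u$, and let $K\subseteq\R$ be a finitely generated field. Define $\df_K(X)=|X|-\trdeg_KK(X)\ge0$. Then $\df_\Q(X)=0$. For disjoint sets $X,X'$ and fields $K\subseteq K'$, we have
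\begin{equation}\label{eq:def}
\df_K(X)+\df_K(X')\le\df_K(X\cup X'),\qquad
\df_{K'}(X)\le\df_K(X)+\trdeg_KK' .
\end{equation}
The first inequality is the subadditivity of the transcendence degree. The second follows from $\trdeg_KK(X)\le\trdeg_KK'+\trdeg_{K'}K'(X)$.

For an inner node $v$, let $\Xi_v\subseteq\R^\Omega$ be the span of the coordinates of $\bar{\boldsymbol\xi}_v$, and put
\[
\psi_v=\dim(\calL_v\cap\Xi_v),\qquad
\varphi_v=\df_{K_v}(\boldsymbol\Gamma_v),\qquad
\bar\delta_v=\avg_{c\text{ child of }v}\delta_c .
\]
The next lemma says that a split has to be paid for by new classes, unless the old classes were already adapted to it.

\begin{lemma}\label{lem:pay}
Every inner node $v$ satisfies $\displaystyle\ \frac{k(d_v-1)}3\le\psi_v+\frac{2\varphi_v}k+4\bar\delta_v$.
\end{lemma}

\begin{proof}
We drop the index $v$ from $j,s,b,d,\psi,\varphi$. Let $K'$ be the field generated by the fields $K_c$ of the children. By Lemma~\ref{lem:inherit}, $\trdeg_{K_v}K'\le kd\bar\delta_v$.

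Fix a representative in each class of $v$. For every outcome $\omega$, choose a representative $\omega^*$ with $B_v(\omega^*)\subseteq B_v(\omega)$. Then $\pi(\omega^*)\le\pi(\omega)$, with equality exactly if $\omega$ is heavy at $v$. Put $t=j-\pi(\omega)$ and
\[
\mat g(\omega)=[\eps^t]\bigl(\boldsymbol\Delta_v(\omega)-\boldsymbol\Delta_v(\omega^*)\bigr)\in\R^s .
\]

\emph{The coordinates of $\mat g(\omega)$ lie in $K'$.} By the definition of $\boldsymbol\Delta_v$, it suffices to show for each child $c$ that $[\eps^t](\hat{\mat z}(\omega)-\hat{\mat z}(\omega^*))\in K_c^k$, where $\hat{\mat z}=\hat{\mat z}_{e(c)}$. Choose $\omega'$ heavy at $c$ with $B_c(\omega')\subseteq B_c(\omega)$. Then $\ord(\hat{\mat z}(\omega)-\hat{\mat z}(\omega'))\ge t+1$, so we may replace $\omega$ by $\omega'$ in this difference.

Both $\hat{\mat z}(\omega')$ and $\hat{\mat z}(\omega^*)$ lie in $B_v(\omega)$, so their difference has order at least $t$. Both lie in minimal balls of $c$, because $\omega^*$ is heavy at $c$ by Lemma~\ref{lem:inherit}. If these balls are equal, the order is at least $j+1-\pi(\omega^*)>t$ and the coefficient is zero. If they differ, the coefficient is zero or is the leading coefficient, which lies in $K_c^k$.

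\emph{The vectors $\mat g(\omega)$ span a subspace of $\col\boldsymbol\Theta_v$ of dimension $b-\psi$.} By (b) and~\eqref{eq:order}, $\mat g(\omega)=\boldsymbol\Theta_v\mat h(\omega)$, where
\[
\mat h(\omega)=\begin{cases}
\bar{\boldsymbol\xi}_v(\omega)-\bar{\boldsymbol\xi}_v(\omega^*)&\text{if $\omega$ is heavy at $v$,}\\
\bar{\boldsymbol\xi}_v(\omega)&\text{if $\omega$ is light at $v$.}
\end{cases}
\]
A vector $\mat x\in\R^b$ is orthogonal to all $\mat h(\omega)$ if and only if $\mat x^\T\bar{\boldsymbol\xi}_v$ is constant on each class and zero on the light outcomes. This means that $\mat x^\T\bar{\boldsymbol\xi}_v\in\calL_v$. The coordinates of $\bar{\boldsymbol\xi}_v$ are linearly independent, so these vectors $\mat x$ form a space of dimension $\psi$.

We thus have $b-\psi$ linearly independent vectors $\mat h$ such that $\mat h$ and $\boldsymbol\Gamma_v\mat h$ have coordinates in $K'$. Complete them to a basis by $\psi$ standard unit vectors. Then $K'(\boldsymbol\Gamma_v)$ is generated over $K'$ by $\psi$ columns of $\boldsymbol\Gamma_v$, each of which has $s-b$ entries. With~\eqref{eq:def} we obtain
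\[
(b-\psi)(s-b)\le\df_{K'}(\boldsymbol\Gamma_v)\le\varphi+kd\bar\delta_v .
\]
Divide by $s-b\ge k(d-1)/2$. Since $d\ge2$, this gives $b-\psi\le2\varphi/k+4\bar\delta_v$. Finally, $s\ge2$ implies $b\ge s/3$.
\end{proof}

\subsection{Summing over the Splits}

It remains to show that a class cannot be adapted to many splits. For a set $U$ of inner nodes, define
\[
\mu_v(U)=\dim\Bigl(\calL_v\cap\sum_{u\in U}\Xi_u\Bigr)+\frac2k\,\df_{K_v}\Bigl(\bigcup_{u\in U}\boldsymbol\Gamma_u\Bigr)\ \ge0 .
\]
This function is superadditive on disjoint sets. For the first term this holds because the sum of the spaces $\Xi_u$ is direct, and for the second by~\eqref{eq:def}. Lemma~\ref{lem:inherit} and~\eqref{eq:def} also give
\[
\mu_v(U)\le3q_v,\qquad \mu_c(U)\le\mu_v(U)+3\delta_c\quad\text{for each child $c$ of $v$.}
\]

Let $U_v$ be the set of inner nodes in the subtree of $\calS$ rooted at $v$. Define the potential
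\[
\Phi_v=7q_v-\mu_v(U_v)\ \ge0 .
\]
For an inner node $v$, superadditivity yields
\[
\avg_c\mu_c(U_c)\le\sum_c\mu_v(U_c)+3\bar\delta_v\le\mu_v(U_v)-\mu_v(\{v\})+3\bar\delta_v .
\]
Since $\mu_v(\{v\})=\psi_v+2\varphi_v/k$, Lemma~\ref{lem:pay} gives
\[
\avg_c\Phi_c\ \ge\ \Phi_v+\mu_v(\{v\})+4\bar\delta_v\ \ge\ \Phi_v+\frac{k(d_v-1)}3 .
\]
Walk down from the root, choosing a uniformly random child in each step. The walk ends in the leaf $e$ with probability $\lambda_e$, and $\Phi_e=7q_e\le7D_e$ by~\eqref{eq:leaf}. Hence
\[
7\sum_e\lambda_eD_e\ \ge\ \frac{k\cdot\val(\calS)}3 .
\]
This contradicts the choice of $(D_e)$. So Theorem~\ref{thm:lower} holds with $\mat R=\mat R(\eps)$ for every sufficiently small $\eps>0$. \qed

\begin{remark}\label{rem:weights}
The proof uses the join only through the Cartesian product structure for a fixed key value, and it allows real numbers $p(\omega)$. So Theorem~\ref{thm:lower} remains valid if tuples carry positive real weights and the weight of a join tuple is their product. This covers hidden Markov models on $\tau$ with $D_e$ states on edge $e$.
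\end{remark}

\section{Cut Rank One}\label{sec:one}

For $k=1$, Theorem~\ref{thm:lower} requires splits into at least three parts. Stars have such a split. Together with Theorem~\ref{thm:upper}, we get $(r-2)/21\le D(\tau,1)\le2r-1$ for a star with $r\ge4$ relations. Paths have no such split, and there the lower bound indeed fails.

\begin{proposition}
If $\tau$ is a path, then $D(\tau,1)\le2$.
\end{proposition}

\begin{proof}
Number the relations along the path. Choose $\eta>0$ such that $\mat G-\eta\mat I=\mat X^\T\mat X$ for some $\mat X$, and let $\mat X_i$ be the columns that belong to $S_i$. For $1\le i<r$, the projection of $\col[\mat X_{i+1}\cdots\mat X_r]$ onto $\col[\mat X_1\cdots\mat X_i]$ has dimension at most one. Let $\mat z_i$ be a unit vector that spans it. If it is zero, and for $i\in\{0,r\}$, let $\mat z_i$ be a unit vector in a new orthogonal direction.

Put $\mat u_i=\mat X_i^\T\mat z_i$, $\mat v_i=\mat X_i^\T\mat z_{i-1}$ and $\rho_i=\mat z_{i-1}^\T\mat z_i$. For $i<j$ we have $\mat X_i^\T\mat X_j=\mat u_i\,\mat z_i^\T\mat X_j$ and $\mat z_{i-1}^\T\mat X_j=\rho_i\,\mat z_i^\T\mat X_j$. So the blocks of $\mat G$ satisfy
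\begin{equation}\label{eq:chain}
\mat G_{ij}=\mat u_i\,\rho_{i+1}\cdots\rho_{j-1}\,\mat v_j^\T\qquad(i<j).
\end{equation}

We next make the correlations rational. For small $t>0$, choose $a_0=1$ and $a_i/a_{i-1}\in[1+t,1+2t]$ such that $\rho_i'=\rho_ia_{i-1}/a_i$ is rational. Put $\mat u_i'=\mat u_i/a_i$ and $\mat v_i'=a_{i-1}\mat v_i$. The primed quantities also satisfy~\eqref{eq:chain}, and $|\rho_i'|<1$. Let
\[
\mat w_i^\pm=\frac{\mat v_i'\pm\mat u_i'}{2(1\pm\rho_i')},\qquad
\mat E_i=\sum_\pm2(1\pm\rho_i')\,\mat w_i^\pm(\mat w_i^\pm)^\T .
\]
As $t\to0$, the matrix $\mat E_i$ tends to the Gram matrix of the projection of $\mat X_i$ onto the span of $\mat z_{i-1}$ and $\mat z_i$. For $|\rho_i|<1$ this is continuity. For $|\rho_i|=1$ we have $\mat v_i=\rho_i\mat u_i$, so one summand tends to $\mat v_i\mat v_i^\T$ and the other is $O(t^2)/\Omega(t)$. Hence $\mat G_{ii}-\mat E_i$ is positive definite for small $t$.

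Let $S_i$ have a left key $x\in\{\pm1\}$ and a right key $x'\in\{\pm1\}$, with relative frequencies $(1+\rho_i'xx')/4$. Its data are
\[
\mat w_i^+(x+x')+\mat w_i^-(x-x')+\boldsymbol\zeta ,
\]
where $\boldsymbol\zeta$ ranges, independently of the keys, over a finite list with mean zero and second moment $\mat G_{ii}-\mat E_i$. The data have mean zero and second moment $\mat G_{ii}$. Their covariances with $x$ and $x'$ are $\mat v_i'$ and $\mat u_i'$.

In a uniformly random join tuple, the keys form a Markov chain of uniform signs with correlations $\rho_i'$. By~\eqref{eq:chain}, the second moment of its data is $\mat G$. Drop the two outermost keys and divide all data by the square root of the join size.
\end{proof}

\section{Related Work}\label{sec:related}

\textbf{Linear algebra over joins.} The closest work is the accuracy experiment in~\cite{figaro}, which prescribes the leading block of $\mat R$ for a Cartesian product. That construction keeps all entries rational, whereas Theorem~\ref{thm:upper} uses square roots. Draghici, He and Olteanu~\cite{stability} study the space of join matrices for fixed keys and show that rounding errors can leave it. We let the keys vary and ask how many are needed. Lower bounds for factorised representations~\cite{oz} concern a given join output. Our bound holds for all join outputs with approximately a given Gram matrix.

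\textbf{Rank-structured matrices and linear realization.} On a path, matrices with small cut ranks are known as quasiseparable~\cite{eg}. Their realization by linear models with small real states is classical for time series~\cite{akaike} and has been studied for trees~\cite{iw}. Wegelin and Richardson~\cite{wr} treat two blocks with a cross-covariance of rank one. The space $Z$ in Lemma~\ref{lem:cut} is the predictor space of this literature, and the recursion in Theorem~\ref{thm:upper} is a form of nested dissection~\cite{george}. Theorem~\ref{thm:main} shows that this simple scheme is optimal in the worst case, up to a constant, when states must range over finite sets.

\textbf{Positive realization.} Rank is known not to bound the number of states when an entire distribution or a nonnegative impulse response has to be matched~\cite{anderson,bf}. Related separations hold for tensor networks~\cite{purification}. We match second moments only, and both the values and the transitions may be chosen separately for each relation. This freedom makes the gap as small as logarithmic on paths. For correlation matrices with a prescribed marginal distribution, there are known obstructions in high dimension~\cite{www}. Our bound for stars leaves the marginals free and limits only the number of key values.

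\textbf{Proof techniques.} Lower bounds from the transcendence degree of generic instances are familiar from extension complexity~\cite{frt}. A global count of parameters does not suffice here. A path with $O(k)$ key values per edge already has as many parameters as our hard matrices. The classes of Sec.~\ref{sec:count} localize the count, so that parameters are charged along a single root-to-leaf path of the split tree. The passage to Puiseux series is standard in real algebraic geometry~\cite{bpr}.

\section{Conclusion}

Cut ranks describe the triangular factors of acyclic joins up to a factor that depends only on the join tree. For cut ranks bounded by $k\ge2$, this factor is the edge-ranking number, up to absolute constants. It is logarithmic for paths and linear for stars, and allowing a fixed approximation factor does not reduce it.

Two questions remain open. Our hard matrices are ill-conditioned, and we do not know the right bound in terms of the condition number of $\mat R$. For $k=1$, we have settled paths and stars but not arbitrary trees.

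\end{document}
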